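# Topological identification in networks of nonlinear dynamical systems with dispersive links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that reconstruct a network from coherences or linear predictors are justified for linear systems, yet they are routinely applied to nonlinear ones. We give a condition on the links under which this is correct. The nodes are smooth Lipschitz systems with fading memory and independent additive noises, the links are linear filters, and feedback loops obey a small-gain condition. Suppose that the impulse responses of walks in the network, and the cross-correlations between the responses of diverging walks, have sufficiently small peaks. We prove that the spectral density is then close in $L^1$ to that of a linear network with the same graph and uncorrelated noises. The nonlinearities need not be weak, and for a finite set of node types the result is uniform in the size of the network. Under lower bounds on noise spectra and link strengths, it follows that the coherence minimum spanning tree identifies nonlinear rooted trees. Under similar bounds, a gain-constrained linear Granger test identifies strictly causal nonlinear networks of bounded degree. The condition holds for long dispersive lines with most choices of lengths. On a tree with lossless links, a large peak between any two non-adjacent nodes makes the spanning tree wrong for some choice of nodes.

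## I. Introduction

Second-order statistics are the most common tool for recovering the links of a network from passive observations. Materassi and Innocenti [1] proved that a rooted tree of linear systems is the minimum spanning tree (MST) of a distance built from the coherence function. Wiener filtering and Granger causality [2] were later shown to give guarantees for linear networks with loops [3]. These results rest on one structural fact: each node is a linear function of its parents plus a noise, and the noises are uncorrelated.

The networks of interest are seldom linear. Already in [1] the method is tried on a stock market, in the hope that the strongest connections will still be found. A nonlinear node can always be written as a linear part plus a distortion, but the distortions of different nodes are in general correlated. They act as hidden common causes and can make the spanning tree wrong with as few as three nodes.

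Our starting point is the remark in [1] that links often represent transportation media. Such a medium may spread a pulse over time as well as delay it. We show that this spreading restores the linear theory. If the responses of walks have small peaks, in the sense of Definition 2, then all distortions and noises are nearly uncorrelated with one another. The hypothesis is deterministic and concerns only the links. It is compatible with links of unit gain at every frequency and with distortions as large as the signals. We assume smooth Lipschitz nodes, additive noises and, when there are loops, small gain.

Several earlier results are related. For one system with a Gaussian input, the distortion is uncorrelated with the input. This is Bussgang's theorem [4], which underlies statistical linearization [5] and the best linear approximation [6]; the latter has been used in networks to locate nonlinear modules [7]. That a spread-out filter makes independent samples nearly Gaussian is classical [8], and the Gaussian noise model of optical fibres is based on the same idea [9]. Directed information identifies nonlinear networks [10], but it requires the full law of the processes.

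The closest statements concern networks with very many units. Clark [11] derives by the cavity method an ansatz of Shen and Hu: a large recurrent network with independent random couplings has the covariance of a linear network. A large-network formula of this kind is used in [12] to infer connectivity. Rigorous linearizations are known for wide random feedforward networks [13], and diagram expansions describe nonlinear iterations with deterministic delocalized matrices [14]. We share with these works the subtraction of the mean slope and the use of diagrams. Here, however, the averaging takes place over time, so the graph may be small, sparse and arbitrary. We know of no earlier theorem that gives a linear equivalent of a nonlinear network in this setting.

Section II describes the model. Section III proves the linear equivalence, and Section IV derives the identification results. Section V gives families of links that satisfy the hypothesis and shows what happens when it fails.

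**Notation:**

- $\int$: average over $\omega\in\mathbb T=\mathbb R/2\pi\mathbb Z$, with norms $\|\cdot\|_1$, $\|\cdot\|_2$ and supremum norm $\|\cdot\|_\infty$;
- $\hat G(t)=\int G(\omega)e^{\mathrm i\omega t}$: impulse response of $G$;
- $\operatorname{pk}(G)=\sup_t|\hat G(t)|$: peak of $G$;
- $\|X\|=E[X(0)^2]^{1/2}$, with the maximum over components for a vector;
- $R_{XY}(t)=\operatorname{Cov}(X(t),Y(0))=\hat\Phi_{XY}(t)$, and $\Phi_X=\Phi_{XX}$;
- $C_{XY}=|\Phi_{XY}|^2/(\Phi_X\Phi_Y)$: coherence, with $0/0=0$;
- $d(X,Y)=(1-\int C_{XY})^{1/2}$: the distance of [1].

## II. Problem set up

Let $w_j(t)$ be independent standard normal variables, indexed by nodes $j$ and times $t\in\mathbb Z$. A *process* is a time-invariant function of these sequences with finite variance. Polynomials in finitely many samples are dense among processes and have finitely supported covariances. Hence cross-spectral densities always exist, and

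$$\|\Phi_{XY}\|_1\le(\operatorname{Var}X\,\operatorname{Var}Y)^{1/2}.\tag{1}$$

The *Gaussian version* $\tilde U$ of a vector process $U$ is a Gaussian process with the same mean and spectral density.

A *filter* is a bounded Borel function on $\mathbb T$ with $G(-\omega)=\overline{G(\omega)}$. It need not be causal, and it multiplies the mean of a process by $G(0)$. We will often use

$$\operatorname{pk}(G)\le\|G\|_1,\qquad \operatorname{pk}(GQ)\le\operatorname{pk}(G)\sum_t|\hat Q(t)|.\tag{2}$$

**Definition 1.** A *node type* consists of a noise and a system.

- The noise is any finite-variance, time-invariant function of one Gaussian sequence. It may be coloured and non-Gaussian.
- The system has finitely many inputs $U_e$ and output $F(U)(t)=f\big((U_e(t-s))_{e,s}\big)$. There are weights $a_e(s)\ge0$, $s\in\mathbb Z$, with $\sum_{e,s}a_e(s)<1$ such that
$$|f(u)-f(u')|\le|u-u'|_a:=\sum_{e,s}a_e(s)|u_e(s)-u'_e(s)|$$
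on $\{|u|_a<\infty\}$. Each partial derivative $\partial_{e,s}f$ exists and is uniformly continuous for $|\cdot|_a$.

A *library* $\mathcal L$ is a finite set of node types. We write $\gamma<1$ for the largest of its weight sums. An *$\mathcal L$-network* is a finite directed graph without self-loops or parallel links, with a type from $\mathcal L$ at each node and a filter $G_e$, $\|G_e\|_\infty\le1$, on each link. Its equations are

$$X_j=F_j(U_j)+\varrho_j,\qquad U_j=(G_eX_i)_{e=(i,j)},\tag{3}$$

where the noise $\varrho_j$ is generated by $w_j$.

The right side of (3) is a contraction, so there is a unique solution among processes. It satisfies $\|X_j\|\le M_0$, where $M_0=\max_{\mathcal L}(|f(0)|+\|\varrho\|)/(1-\gamma)$. A typical system is a static map such as $\tanh$ placed between two filters with summable impulse responses.

For a given network, the normalizations in Definition 1 amount to the usual small-gain condition. Suppose the matrix $\Gamma_{ji}=\|G_e\|_\infty\sum_sa_e(s)$ has spectral radius below one. Choose a positive vector $x$ with $\Gamma x<x$, replace $X_j$ by $X_j/x_j$, and move the link gains into the nodes. In particular, a given acyclic network may have arbitrary finite gains.

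**Definition 2.** For a directed walk $p$, let $G_p$ be the product of its link filters, with $G_p=1$ if $p$ is empty. A *trek* is a pair $(p,q)$ of walks with the same origin. It is *proper* if the walks end at different nodes or if exactly one of them is empty. Put

$$\sigma_K=\max\operatorname{pk}(G_p\overline{G_q}),$$

the maximum being over proper treks whose walks have length at most $K$.

Our hypothesis is that $\sigma_K$ is small. A pulse must then be spread out after any trip of at most $K$ links, and its copies at two different nodes must not match at any lag. In an acyclic graph there are only finitely many treks.

**Definition 3.** For an input $U$ to a node, the *equivalent gain* $A_e[U]$ is the filter with impulse response $s\mapsto E[\partial_{e,s}f(U)]$. The *distortion* is

$$\nu[U]=F(U)-\sum_eA_e[U]U_e.$$

In a network, write $\nu_j=\nu[U_j]$, and let $H_{ji}=A_e[U_j]G_e$ for a link $e=(i,j)$ and $H_{ji}=0$ otherwise. The *linear model* is

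$$\Psi=(I-H)^{-1}D(I-H)^{-*},\qquad D=\operatorname{diag}(\Phi_{\nu_j}+\Phi_{\varrho_j}).$$

We have $X=HX+\nu+\varrho$ exactly, and $\sum_i\|H_{ji}\|_\infty\le\gamma$. The matrix $\Psi$ is the spectral density of a linear network with the same graph and uncorrelated noises.

**Proposition 4.** Fix a node type. On inputs of bounded norm, the maps $U\mapsto F(U),A_e[U],\nu[U]$ are uniformly continuous, with the norm $\|\cdot\|_\infty$ for $A_e$. Let $f^S$ be obtained from $f$ by setting $u_e(s)=0$ for $|s|>S$. Then the three maps of $f^S$ converge to those of $f$ as $S\to\infty$, uniformly on such inputs.

*Proof.* For $F$, both claims follow from the Lipschitz bound. Each $\partial_{e,s}f$ is uniformly continuous and bounded by $a_e(s)$. Its expectation therefore changes little when the expected $|\cdot|_a$-distance between the arguments is small. That distance is at most $\|U-U'\|$ for two inputs, and at most $\|U\|\sum_{e,|s|>S}a_e(s)$ for the truncation. Since the weights are summable, the claims for $A_e$ follow, and with them those for $\nu$. ∎

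## III. Main result

We first treat polynomial nodes, whose cumulants are sums of integrals indexed by graphs. The following lemma bounds these integrals. Its last step is the simplest case of the generalized von Neumann inequality of additive combinatorics [15].

A *circulation* on a finite multigraph with oriented edges assigns a frequency $\lambda_b\in\mathbb T$ to each edge $b$, so that inflow equals outflow at every vertex. Circulations form a compact group. We write $d\lambda$ for its Haar probability and $\equiv$ for identities that hold on it.

**Lemma 5.** Let $c$ be an edge with $\lambda_c\not\equiv0$, and let $\mathcal S=\{b:\lambda_b\equiv\pm\lambda_c\}$. If $Q$ is bounded and $|\phi_b|\le1$, then

$$\Big|\int Q(\lambda_c)\prod_{b\notin\mathcal S}\phi_b(\lambda_b)\,d\lambda\Big|\le\operatorname{pk}(Q).$$

*Proof.* Delete $c$ and double the other edges of $\mathcal S$. The ends of $c$ remain connected, since $\lambda_c\not\equiv0$. No single edge separates them: such an edge $b$ would lie outside $\mathcal S$ and form a cut with $c$, which forces $\lambda_b\equiv\pm\lambda_c$. By Menger's theorem the ends are joined by two edge-disjoint paths. Thus the original graph has two cycles through $c$ with no common edge outside $\mathcal S$.

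Add to $\lambda$ a flow $x$ around the first cycle and a flow $y$ around the second, both in the direction of $c$. This preserves $d\lambda$. For fixed $\lambda$, the integrand becomes $Q(\lambda_c+x+y)\phi(x)\psi(y)$ with $|\phi|,|\psi|\le1$. Its average over $x,y$ has modulus at most

$$\sum_t|\hat Q(t)\hat\phi(-t)\hat\psi(-t)|\le\operatorname{pk}(Q)\|\phi\|_2\|\psi\|_2\le\operatorname{pk}(Q).\qquad∎$$

**Definition 6.** An *elementary signal at $j$* is either a time shift of $w_j$, called a *noise sample*, or a time shift of

$$G_e\big(V_1\cdots V_m-E[V_1\cdots V_m]\big),$$

where $e=(i,j)$, $m\ge1$, and $V_1,\dots,V_m$ are elementary signals at $i$.

Each elementary signal has an *expression tree*. For a noise sample it is one edge from a leaf up to a root. In the second case we merge the roots of $V_1,\dots,V_m$ and add above them an edge labelled $e$. Each edge $b$ carries a filter $\phi_b$, namely its time shift, multiplied by $G_e$ if the edge is labelled $e$. The labels of consecutive edges form a walk in the network.

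In Lemmas 7–9 the graph, the expression trees and the degrees of all polynomials are fixed, while the link filters vary. Coefficients may depend on the filters but remain bounded. The constants $C$ and $K$ do not depend on the filters, and $\sigma=\sigma_K$.

**Lemma 7.** Divide $r$ elementary signals into two non-empty groups. Their joint cumulant, with the first group at time $t$ and the second at time $0$, equals $\hat\Theta(t)$, where:

(a) $\|\Theta\|_\infty\le C$;

(b) if $r\ge3$, then $\operatorname{pk}(\Theta)\le C\sigma$;

(c) if $r\ge3$ and each group either has at least two members or is a single noise sample, then $\|\Theta\|_1\le C\sigma$.

*Proof.* **Expansion.** Pair the leaves of the $r$ trees, with paired leaves referring to the same $w_j$. Orient the edges upward and merge paired leaves. Merge the roots of the first group into one vertex and those of the second into another, and add an edge $*$ from the first vertex to the second.

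A circulation on this graph is obtained by giving the two leaves of each pair opposite frequencies, freely. A tree edge $b$ then carries the sum of the frequencies in

$$\Lambda(b)=\{\text{leaves below }b\text{ whose partner is not below }b\}.$$

If the links have finite impulse responses, Wick's formula [16] gives the cumulant as

$$\sum\int e^{\mathrm it\lambda_*}\prod_{b\ne*}\phi_b(\lambda_b)\,d\lambda.\tag{4}$$

The sum is over the pairings that connect all $r$ trees and have no empty $\Lambda(b)$. Indeed, the subtraction of means removes the pairings with an empty $\Lambda(b)$, by inclusion–exclusion. Passing from moments to cumulants removes the disconnected ones.

For general links, use their Fejér means. Expression (4) converges by dominated convergence. The signals converge in every $L^p$, by induction on their trees, because these norms are equivalent on Gaussian polynomials of bounded degree [16]. So (4) holds in general.

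Fix a pairing. Some pair joins the two groups, so $\lambda_*$ is uniformly distributed. The contribution to $\Theta(\omega)$ is the conditional mean of $\prod\phi_b$ given $\lambda_*=\omega$. This proves (a).

**Choice of an edge.** Let $r\ge3$. By connectedness, some tree $T$ is paired with at least two other trees. Call a leaf of $T$ *outgoing* if its partner is in another tree. The edges of $T$ that have all outgoing leaves below them form a path ending at the root, which we call the *trunk*. These edges are all labelled, since each has at least two leaves below it.

For tree edges, $\lambda_b\equiv\lambda_c$ means $\Lambda(b)=\Lambda(c)$, and $\lambda_b\equiv-\lambda_c$ means that $\Lambda(b)$ is the set of partners of $\Lambda(c)$. Let $c$ be on the trunk. The partners of $\Lambda(c)$ lie in at least two trees, so the second relation is impossible. The first forces $b$ to be on the trunk too.

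Group the trunk edges according to $\Lambda$. Choose a class whose lowest edge $b$ and highest edge $b'$ are as close as possible. We claim that it contains every edge between them. Since $\Lambda(b)=\Lambda(b')$, the leaves below $b'$ but not below $b$ are paired among themselves. If an intermediate edge $c'$ had $\Lambda(c')\ne\Lambda(b)$, then $\Lambda(c')$ would contain one of these leaves. That leaf does not belong to $\Lambda$ of any trunk edge at or below $b$, or at or above $b'$. The class of $c'$ would lie strictly between $b$ and $b'$, contrary to our choice.

The chosen class is therefore consecutive. The product of its filters is a time shift of $G_p$ for a non-empty walk $p$, and has peak at most $\sigma$. Let $c$ be one of its edges.

**Estimates.** The set $\mathcal S$ of Lemma 5 consists of the chosen class and possibly $*$. The factor $e^{\mathrm it\lambda_*}$ does not change a peak. So each term of (4) has modulus at most $\sigma$, which proves (b).

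Suppose $*\in\mathcal S$. Then the pairs with a leaf in $\Lambda(c)$ are exactly the pairs that join the two groups. So every pair leaving $T$ goes to the other group, and no other tree in the group of $T$ is joined to the other group. By connectedness $T$ is alone in its group. As $T$ is not a noise sample, this is excluded in case (c).

In that case Lemma 5 applies with $e^{\mathrm it\lambda_*}$ replaced by any $h(\lambda_*)$ with $|h|\le1$. Taking the supremum over $h$ proves (c). ∎

An *affine signal* is a constant plus a linear combination of elementary signals. Let $V$ be a vector of affine signals. A *residual built on $V$* is a polynomial $N=P(V)$ with $E[\nabla P(V)]=0$. We also count a single noise sample as a residual built on itself.

**Lemma 8.** Let $N,N'$ be residuals built on $V,V'$, and put $\beta=\max_{a,b}\operatorname{pk}(\Phi_{V_aV'_b})$. Then:

(a) $\Phi_{NN'}=\Phi^0+\Phi^1$, where $\sum_t|\hat\Phi^0(t)|\le C$ and $\|\Phi^1\|_1\le C\sigma$;

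(b) $\|\Phi_{NN'}\|_1\le C(\sigma+\beta)$;

(c) $\|\Phi_{P(V)}-\Phi_{P(\tilde V)}\|_1\le C\sigma$, where $N=P(V)$.

*Proof.* For non-zero multi-indices $\alpha,\alpha'$, let $c_{\alpha\alpha'}(t)$ be the corresponding joint cumulant of $V(t)$ and $V'(0)$, divided by $\alpha!\,\alpha'!$. As formal power series,

$$Ee^{x\cdot V(t)+y\cdot V'(0)}=Ee^{x\cdot V}\,Ee^{y\cdot V'}\exp\sum_{\alpha,\alpha'}c_{\alpha\alpha'}(t)x^\alpha y^{\alpha'}.$$

Write $N'=P'(V')$ and apply $P(\partial_x)P'(\partial_y)$ at $x=y=0$. This gives the finite expansion

$$R_{NN'}(t)=\sum_{m\ge1}\frac1{m!}\sum_{\alpha_1,\alpha'_1,\dots,\alpha_m,\alpha'_m}E\big[\partial^{\sum\alpha_h}P\big]\,E\big[\partial^{\sum\alpha'_h}P'\big]\prod_{h=1}^mc_{\alpha_h\alpha'_h}(t).\tag{5}$$

By Lemma 7(a), the expectations are bounded and each sequence $c_{\alpha\alpha'}$ is bounded in $\ell^2$.

A term with $m\ge2$ is bounded in $\ell^1$, by the Cauchy–Schwarz inequality. Its first factor is at most $C(\sigma+\beta)$ at every lag, by Lemma 7(b) or the definition of $\beta$. Hence the term is $O(\sigma+\beta)$ in $\ell^2$, and its transform is $O(\sigma+\beta)$ in $L^1$.

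In a non-zero term with $m=1$, either $|\alpha_1|\ge2$ or $N$ is a noise sample, and likewise for $N'$. Unless both are noise samples, Lemma 7(c) bounds its transform by $C\sigma$ in $L^1$. If both are noise samples, $\Phi_{NN'}$ is zero or a time shift, and in the latter case $\beta=1$. This proves (a) and (b).

For (c), write (5) with $N'=N$, once for $V$ and once for $\tilde V$. Terms containing a cumulant of order at least three vanish for $\tilde V$. For $V$ their transforms are $O(\sigma)$ in $L^1$, by the estimates just given. The remaining terms involve the same sequences in both expansions. Their coefficients differ by $O(\sigma)$, because the moments of $V$ and $\tilde V$ do, by Lemma 7(b). ∎

We now propagate these estimates through the network. Let $r_j$ be a polynomial in samples of $w_j$, and consider finitely many steps of the iteration

$$Y_j^0=r_j,\qquad Y_j^l=P_j^l(V_j^l)+r_j.\tag{6}$$

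Here $P_j^l$ is a polynomial, and $V_j^l$ is a finite vector of time shifts of the inputs $G_eY_i^{l-1}$, $e=(i,j)$. By induction, the entries of $V_j^l$ are affine signals made of elementary signals at $j$.

For $l\ge1$, the *source of level $l$ at $j$* is the residual

$$N_j^l=P_j^l(V_j^l)-E[\nabla P_j^l(V_j^l)]\cdot V_j^l.$$

In the same way, $r_j$ is a residual built on samples of $w_j$ plus a combination of such samples. We call that residual and these samples the *sources of level $0$ at $j$*.

**Lemma 9.** If two sources $N,N'$ are at different nodes, or exactly one of them has level $0$, then $\|\Phi_{NN'}\|_1\le C\sigma$.

*Proof.* We use induction on the sum of the levels. If it is zero, the sources are independent. Otherwise, by Lemma 8(b), it suffices to show that $\beta\le C\sigma$ for the vectors on which they are built.

Substitute repeatedly the identity $Y_i^l=E[\nabla P_i^l]\cdot V_i^l+N_i^l+r_i$. Each entry of $V_j^l$ becomes a bounded combination of time shifts of signals $G_pZ$. Here $p$ is a non-empty walk ending at $j$, and $Z$ is a source of level below $l$ at the origin of $p$. A sample of $w_j$ has the same form, with $p$ empty and $Z$ of level $0$.

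It remains to bound the peak of $G_p\overline{G_q}\,\Phi_{ZZ'}$, where the levels of $Z,Z'$ have a smaller sum than those of $N,N'$. If $Z,Z'$ are at different nodes, use the induction hypothesis and the first inequality in (2). If they are at the same node, then $(p,q)$ is a proper trek, and Lemma 8(a) together with (2) gives the bound $C\sigma$. ∎

On an acyclic graph, (6) reaches the exact solution after finitely many steps. So for polynomial nodes and noises with finite memory, Lemma 9 already gives an error linear in $\sigma$. The general case is the following theorem.

**Theorem 10.** For every library $\mathcal L$ and every $\varepsilon>0$ there are $K$ and $\delta>0$ such that every $\mathcal L$-network with $\sigma_K\le\delta$, of any size and topology, has these properties.

(i) The cross-spectral density of any two different members of the list $\nu_1,\dots,\nu_n,\varrho_1,\dots,\varrho_n$ has $L^1$ norm at most $\varepsilon$.

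(ii) $\|\Phi_{X_jX_k}-\Psi_{jk}\|_1\le\varepsilon$ for all $j,k$.

(iii) For every node $j$ and every link $e$ into it,
$$\|A_e[U_j]-A_e[\tilde U_j]\|_\infty\le\varepsilon,\qquad\|\Phi_{\nu_j}-\Phi_{\nu[\tilde U_j]}\|_1\le\varepsilon.$$

*Proof.* Let $T=(I-H)^{-1}$. Then $\Phi_X=T\Phi_{\nu+\varrho}T^*$ and $\sum_i\|T_{ji}\|_\infty\le1/(1-\gamma)$. So (i), with tolerance $(1-\gamma)^2\varepsilon/3$, implies (ii).

Suppose that no choice of $K,\delta$ gives (i) and (iii). Then there is a sequence of networks in which $\sigma_K\to0$ for every $K$, while (i) or (iii) fails at marked nodes $j,k$, possibly equal.

**Localization.** Fix $\theta\in(0,1)$ and $m\ge2$ with $\gamma^{m-1}\le\theta$. For $0\le l\le m$, let $B_l$ be the set of nodes from which $j$ or $k$ can be reached in at most $m-l$ steps. The library is finite, so in-degrees are bounded. After passing to a subsequence, the marked and typed graph on $B_0$ is fixed, and only its filters vary.

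**Polynomial approximation.** We build (6), with $Y_i^l$ defined for $i\in B_l$. Choose $r_i$ with $\|r_i-\varrho_i\|\le\theta$. Suppose level $l-1$ has been built. Take $i\in B_l$, and let $W_i$ be the input it receives from $Y^{l-1}$. Its norm is bounded along the sequence.

By Proposition 4, choose $S$ so that replacing $f_i$ by $f_i^S$ changes $F$, $A_e$ and $\nu$ by at most $\theta$, both at $W_i$ and at $\tilde W_i$. Let $V=V_i^l$ be the finite vector on which $f_i^S$ depends. Pass to a subsequence on which the mean and covariance of $V(0)$ converge. By Lemma 7(b), all its moments converge to those of a Gaussian vector $\xi$. Hence

$$Eg(V(0))\to Eg(\xi),\qquad Eg(\tilde V(0))\to Eg(\xi)\tag{7}$$

for every continuous $g$ of polynomial growth.

Choose a polynomial $P=P_i^l$ such that $\phi=P-f_i^S$ has $E\phi(\xi)^2<\theta^2$. By Gaussian integration by parts, $E[\nabla\phi(\xi)]\cdot(\xi-E\xi)$ is the orthogonal projection of $\phi(\xi)$ on the span of the centred entries of $\xi$. This holds even if $\xi$ is degenerate. Therefore

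$$\operatorname{Var}\big(\phi(\xi)-E[\nabla\phi(\xi)]\cdot\xi\big)<\theta^2.$$

Put $\tilde N_i^l=P(\tilde V)-E[\nabla P(V)]\cdot\tilde V$. By (7), far enough along the sequence,

$$\|P(V)-F_i(W_i)\|\le2\theta,\qquad\|A_e[W_i]-A_e[\tilde W_i]\|_\infty\le3\theta,\tag{8}$$

$$\operatorname{Var}(N_i^l-\nu[W_i])\le4\theta^2,\qquad\operatorname{Var}(\tilde N_i^l-\nu[\tilde W_i])\le4\theta^2.\tag{9}$$

After finitely many extractions, all the polynomials are fixed.

**Comparison with the network.** Let $\Delta_l=\max_{i\in B_l}\|Y_i^l-X_i\|$. Then $\Delta_0\le M_0+1$, and (8) gives $\Delta_l\le\gamma\Delta_{l-1}+3\theta$. So the inputs at level $m$ satisfy

$$\|W_i-U_i\|\le\Delta_{m-1}\le\Big(M_0+1+\frac3{1-\gamma}\Big)\theta,\qquad i\in\{j,k\}.$$

The same bound holds for $\tilde W_i-\tilde U_i$ if we take the Gaussian version of the pair $(W_i,U_i)$.

Now apply Proposition 4, (8) and (9). There is a function $\eta(\theta)$, depending only on $\mathcal L$ and tending to zero with $\theta$, that eventually bounds

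$$\operatorname{Var}(\nu_i-N_i^m),\qquad\operatorname{Var}(\nu[\tilde U_i]-\tilde N_i^m),\qquad\|A_e[U_i]-A_e[\tilde U_i]\|_\infty$$

for $i\in\{j,k\}$.

Lemma 9 shows that the cross-spectra in (i) tend to zero in $L^1$ when $\nu_i,\varrho_i$ are replaced by $N_i^m,r_i$. Lemma 8(c) shows that $\|\Phi_{N_i^m}-\Phi_{\tilde N_i^m}\|_1\to0$. The variances involved are bounded in terms of $\mathcal L$. By (1), every quantity in (i) and (iii) at the marked nodes has upper limit $O(\theta+\eta(\theta)^{1/2})$, with a constant depending only on $\mathcal L$. For small $\theta$ this is a contradiction. ∎

Part (iii) says that the linear model can be computed as if every node had a Gaussian input. Statistical linearization, with the distortion spectrum added to the noise, thus becomes exact as the peaks vanish.

## IV. Identification of the topology

A library has *noise floor* $\kappa>0$ if all its noises satisfy $\Phi_\varrho\ge\kappa$. Then $D_j\ge\kappa$. Put $M=5M_0^2+1$. This bounds $\int D_j$, and also $\int\Psi_{jj}$ when Theorem 10 holds with $\varepsilon\le1$.

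**Theorem 11.** Let $\mathcal L$ have noise floor $\kappa$. There are $K$ and $\delta>0$, depending only on $\mathcal L$ and $\kappa$, with the following property. Consider an $\mathcal L$-network on a tree directed away from its root. If $\sigma_K\le\delta$ and $d(X_i,X_j)^2\le1-\kappa$ on every link, then the tree is the unique MST of $d$.

*Proof.* Apply Theorem 10 with a small $\varepsilon$, and let $C^\Psi$ denote the coherences of $\Psi$. On a tree, $\Psi_{jj}\ge D_j\ge\kappa$. Let $\Delta(\omega)$ be the largest modulus of an entry of a $2\times2$ principal block of $\Phi_X-\Psi$. The two coherences differ by at most an absolute constant times $\Delta/\kappa$. For $\Delta\le\kappa/2$ this follows after normalizing by the diagonal of $\Psi$, and otherwise it holds because coherences lie in $[0,1]$. So the squared distances differ by $O(\varepsilon/\kappa)$. For small $\varepsilon$, every link has $\int C_e^\Psi\ge\kappa/2$.

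In the linear tree, a link $e=(i,j)$ has

$$C_e^\Psi=|H_{ji}|^2\Psi_{ii}/\Psi_{jj}=1-D_j/\Psi_{jj}.$$

If $p,q$ are the paths to nodes $a,b$ from their last common ancestor $s$, then $\Psi_{ab}=H_p\overline{H_q}\,\Psi_{ss}$. Hence $C^\Psi_{ab}$ is the product of the link coherences between $a$ and $b$.

Let $a,b$ be non-adjacent, and let $e$ be any link between them. Choose another link between them, with head $j$. By the Cauchy–Schwarz inequality,

$$\int(C_e^\Psi-C_{ab}^\Psi)\ge\kappa\int\frac{C_e^\Psi}{\Psi_{jj}}\ge\frac\kappa M\Big(\int\sqrt{C_e^\Psi}\Big)^2\ge\frac{\kappa^3}{4M}.$$

For small $\varepsilon$ a positive gap remains for the true distances. Every non-adjacent pair is then strictly farther apart than the ends of each link between them. This characterizes the unique MST. ∎

For networks with loops we use linear prediction. A filter is *strictly causal* if its impulse response vanishes for $t\le0$. Given $R>0$, define

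$$J_j=\inf\operatorname{Var}\Big(X_j-\sum_kW_kX_k\Big),$$

the infimum being over strictly causal filters with $\sum_k\|W_k\|_\infty\le R$. Let $J_{j\setminus i}$ be the same infimum with $W_i=0$. Both depend only on $\Phi_X$.

**Theorem 12.** Let $\mathcal L$ have noise floor $\kappa$ and causal systems, so that $a_e(s)=0$ for $s<0$. Fix $b\ge1$ and $R\ge1+2\sqrt{M/\kappa}$. There are $K$ and $\delta>0$ with the following property. Consider an $\mathcal L$-network with strictly causal links, out-degrees at most $b$, $\|H_{ji}\|_1\ge\kappa$ on every link, and $\sigma_K\le\delta$. Then, for $i\ne j$,

$$(i,j)\text{ is a link}\iff J_{j\setminus i}-J_j>\tau:=\frac{\kappa^4}{2(1+b)M}.$$

*Proof.* Apply Theorem 10 with $2(1+R)^2\varepsilon<\tau$. Replacing $\Phi_X$ by $\Psi$ changes the cost of any admissible predictor by at most $(1+R)^2\varepsilon$. It suffices to show that, for $\Psi$, the difference is zero without a link and at least $2\tau$ with one.

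By Szegő's factorization, $D_j=v/|Q|^2$, where $v=\exp\int\log D_j\in[\kappa,M]$ and $1/Q$ is outer with leading coefficient one. Thus $Q$ is causal and $|Q|^2\le M/\kappa$. Define the row $W^\circ$ by $W_j^\circ=1-Q$ and $W_k^\circ=QH_{jk}$ for $k\ne j$. It is admissible.

The cost of an admissible row $W$ is

$$v+\int(W-W^\circ)\Psi(W-W^\circ)^*.$$

Indeed, the cross term is the average of $v[(W^\circ-W)(I-H)^{-1}]_j/Q$, which vanishes because this function is strictly causal. If $(i,j)$ is not a link, then $W_i^\circ=0$ and the difference is zero.

Suppose $(i,j)$ is a link and $W_i=0$. Every row $x$ satisfies $|x_i|^2\le(x\Psi x^*)(\Psi^{-1})_{ii}$, and

$$(\Psi^{-1})_{ii}=\sum_k|(I-H)_{ki}|^2/D_k\le(1+b)/\kappa.$$

The excess cost is therefore at least

$$\frac\kappa{1+b}\int|QH_{ji}|^2\ge\frac{\kappa^2}{1+b}\int\frac{|H_{ji}|^2}{D_j}\ge\frac{\kappa^2\|H_{ji}\|_1^2}{(1+b)M}\ge2\tau.\qquad∎$$

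A link is *lossless* if $|G_e|=1$. For such a link the condition $\|H_{ji}\|_1\ge\kappa$ holds, by (2), whenever one of the slopes $\partial_{e,s}f_j$ is everywhere at least $\kappa$.

## V. Examples

We first model each link as a transmission line made of many identical sections.

**Proposition 13.** Fix a graph and a stable rational all-pass filter $B$ that is not a pure delay up to sign. Let $G_e=Q_eB^{L_e}$, where $\sum_t|\hat Q_e(t)|\le1$. For all $K$ and $\delta>0$, the fraction of choices of lengths $L_e\in\{1,\dots,L\}$ with $\sigma_K>\delta$ is $O(1/L)$.

*Proof.* Write $B=e^{\mathrm i\varphi}$. The function $\varphi''$ is analytic, periodic and not identically zero. Remove small intervals around its finitely many zeros. On each remaining interval, van der Corput's lemma [17] bounds the integral of $e^{\mathrm i(m\varphi+t\omega)}$ by a constant times $(|m|\min|\varphi''|)^{-1/2}$, uniformly in $t$. Hence $\operatorname{pk}(B^m)\le\delta$ for $|m|$ larger than some $m_0$.

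The two walks of a proper trek use some link a different number of times. By (2), the peak of the trek is at most $\operatorname{pk}(B^m)$, where $m$ is a non-zero integer linear form in the lengths. The fraction of choices with $|m|\le m_0$ is at most $(2m_0+1)/L$. There are finitely many treks to consider. ∎

The next example uses typical filters of high order.

**Proposition 14.** Fix an acyclic graph and its node types, with arbitrary finite weight sums. Let the coefficients $\hat G_e(1),\dots,\hat G_e(L)$ be independent $N(0,1/L)$ variables, independent of the noises, and let the other coefficients be zero.

For every $\varepsilon>0$, with probability tending to one as $L\to\infty$, the matrix $\Phi_X$ is entrywise within $\varepsilon$ in $L^1$ of the spectral density of a linear network on the same graph, with uncorrelated noises whose spectra are at least $\Phi_{\varrho_j}$.

On a rooted tree with noise floor $\kappa$, the probability that every link has $d^2\le1-\kappa$ and yet the tree is not the unique MST tends to zero.

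*Proof.* Clip the links by setting $G_e^c=G_e\min(1,c/|G_e|)$, and let $X^c$ be the resulting solution. For a proper trek put $Q=G_p^c\overline{G_q^c}$. Then

$$\operatorname{pk}(Q)^4\le\sum_t|\hat Q(t)|^4=\iiint Q(\omega)\,\overline{Q(\omega+x)}\,\overline{Q(\omega+y)}\,Q(\omega+x+y).$$

For almost all $(\omega,x,y)$, the values of the $G_e$ at these four frequencies converge in law to independent circular Gaussian variables. In this limit $Q$ has mean zero, since some link occurs a different number of times in $p$ and $q$. By dominated convergence, $\operatorname{pk}(Q)\to0$ in probability. For fixed $c$, Theorem 10 therefore applies to the clipped network after rescaling.

Let $\mathbb E$ denote the average over the links. At every frequency, $\mathbb E|G_e|^2=1$ and $\mathbb E|G_e-G_e^c|^2\le3/c^2$. For $e=(i,j)$, acyclicity makes $G_e$ independent of the links that determine $X_i$ and $X_i^c$. Hence

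$$\mathbb E\|G_eX_i-G_e^cX_i^c\|^2\le2\,\mathbb E\|X_i-X_i^c\|^2+6c^{-2}\,\mathbb E\|X_i\|^2.$$

Induction along the graph gives $\mathbb E\|X_j\|^2=O(1)$ and $\mathbb E\|X_j-X_j^c\|^2=O(c^{-2})$, uniformly in $L$. The first claim follows from (1) by letting $L\to\infty$ and then $c\to\infty$.

Beyond its hypotheses on noises and link distances, the proof of Theorem 11 uses only this approximation and a bound on the variances. The variances are bounded in probability, so the second claim follows. ∎

Finally, we show that the hypothesis of Theorem 11 cannot be dropped for any pair of non-adjacent nodes.

**Theorem 15.** Fix a rooted tree and $\beta>0$. There are $\kappa>0$ and a library with noise floor $\kappa$ with the following property. Suppose the links are lossless, and the paths $p,q$ to two non-adjacent nodes $j,k$ from their last common ancestor $s$ satisfy $\operatorname{pk}(G_p\overline{G_q})\ge\beta$. Then types can be assigned so that every link has $d^2\le1-\kappa$ and the tree is not an MST.

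*Proof.* Unless stated otherwise, give every node a standard Gaussian white noise, and every node other than the root the system $f(u)=u/2$. We also use $f_\theta(u)=\frac12\cos u+\theta u$ with $0<\theta\le\frac14$.

In the constructions below all variances are bounded and all node spectra are at least one. If $Y$ is a white node signal or input, then

$$c\operatorname{pk}(\Phi_{X_jY})^2\le1-d(X_j,Y)^2\le\|\Phi_{X_jY}\|_2^2,\tag{10}$$

where the left inequality follows from Cauchy–Schwarz. Here and below $c>0$ depends only on the tree. Since the links are lossless, a node has the same coherence with its input as with its parent.

*Case A: both paths are non-empty.* Use $f_\theta$ at $j$ and $k$. Their inputs are white and jointly Gaussian, with variances $v,v'\in[1,4/3]$. The cross-covariance $R(t)$ of these inputs has $\sup_t|R(t)|\ge c\beta$, and

$$R_{X_jX_k}(t)=\tfrac14e^{-(v+v')/2}(\cosh R(t)-1)+\theta^2R(t).$$

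For small $\theta$, (10) gives $1-d(X_j,X_k)^2\ge c\beta^4$. On the other hand $\Phi_{X_jU_j}=\theta v$, so $1-d^2$ is of order $\theta^2$ on the link into $j$. The same holds for the link into $k$.

*Case B: one path is empty, say $k=s$.* Then $p$ has at least two links. Let $\varrho_s$ consist of independent centred Poisson variables of variance one. Use $f_\theta$ at $j$, and reduce the gain of the first node after $s$ on $p$ so that

$$U:=U_j=\mu G_p\varrho_s+Z$$

with $\mu>0$ small. Here $Z$ is white, Gaussian and independent of $\varrho_s$, with variance $v\in[1,4/3]$. Put $g=\hat G_p$, so that $\sum_tg(t)^2=1$. Then

$$\chi:=Ee^{\mathrm iU}=\exp\Big(-\frac v2+\sum_t\big(e^{\mathrm i\mu g(t)}-1-\mathrm i\mu g(t)\big)\Big)$$

has $\operatorname{Re}\chi\ge c$ and $\operatorname{Im}\chi=O(\mu^3)$. Moreover,

$$R_{\cos U,\varrho_s}(t)=\operatorname{Re}\big[\chi(e^{\mathrm i\mu g(t)}-1)\big].$$

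For small $\mu$ this sequence has $\ell^2$ norm $O(\mu^2)$ and largest modulus at least $c\mu^2\beta^2$. If $Z'$ is the Gaussian part of $U$ or of $X_s$, integration by parts gives $R_{\cos U,Z'}=-(\operatorname{Im}\chi)R_{ZZ'}$, which is $O(\mu^3)$ in $\ell^2$. It follows that

$$\|\Phi_{\cos U,U}\|_2=O(\mu^3),\qquad\operatorname{pk}(\Phi_{\cos U,X_s})\ge c\mu^2\beta^2.$$

Take $\theta=\mu^{5/2}$. For small $\mu$, (10) shows that $1-d^2$ is of order $\mu^5$ on the link into $j$, whereas $1-d(X_j,X_k)^2\ge c\mu^4\beta^4$.

In both cases the parameters can be fixed, in terms of the tree and $\beta$ alone, so that $j$ is closer to $k$ than to its parent. Replacing the link into $j$ by $\{j,k\}$ gives a shorter spanning tree. A link into a linear node of gain $a$ has coherence at least $a^2/(1+a^2)$. So a common $\kappa>0$ exists, and only finitely many types are used. ∎

In particular, pure delays have peak one, however long they are. With such links the MST fails, for suitable nodes, on every rooted tree with at least three nodes. Two identical lossless lines leaving the same node also give peak one, even if each is highly dispersive.

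## VI. Conclusions

When the links of a network spread their inputs over time, and diverging walks do so differently, the nonlinear distortions behave like additional uncorrelated noises. Under the assumptions of Definition 1, the spectrum is then close to that of a linear network on the same graph. This gives exact identification guarantees for the coherence distance and for linear prediction, provided the noises and links are not too weak.

The results have some limits. The constants $K$ and $\delta$ come from a compactness argument and are not explicit. The spectra are assumed known, and we have not studied the record length needed to estimate them. A link whose equivalent gain vanishes does not appear in the linear model. Feedback beyond the small-gain regime is not covered.
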